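# MINIMAX RECOVERY OF OBJECT-SPECIFIC DENSITIES FROM REPEATED EVENT TIMES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Each of $n$ objects produces $m$ event times from its own random density, and the densities lie in a known Hölder ball of smoothness $s>1$. We determine how well one density can be recovered when the mean and covariance are unknown. If the sum of the squared eigenfunctions is bounded, so that there are finitely many components, the minimax rate in the supremum norm is $m^{-1/2}+\{\log(nm)/(nm)\}^{s/(2s+1)}$. No condition on the eigenvalues is needed. With any number of components, and effective dimension at most $K$, where $K$ exceeds an absolute constant, the minimax pointwise mean squared error is of the order of the smaller of $m^{-2s/(2s+1)}$ and
$$K/m+K(nm^2)^{-2s/(4s+1)}+\{K/(nm)\}^{2s/(2s+1)}.$$
Each term can dominate. For sub-Gaussian scores and $\min(n,\sqrt m)$ at least a large multiple of $K+\log m$, this rate also holds for the squared supremum norm, up to logarithmic factors. These results sharpen the recovery theorem of Wu, Müller, and Zhang (2013), whose uniform bound for $s=2$ is at best $m^{-1/2}+n^{-1/4}$.

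*Key words and phrases:* Borrowing strength, effective dimension, functional principal components, minimax rate, random density, uniform convergence.

## 1. Introduction

Many studies record a series of event times for each of a number of objects, such as the bids in each auction or the attacks suffered by each patient. When every series has its own random density, one would like to know how much the other objects reveal about a given one. With $m$ events, a density of smoothness $s$ can be estimated on its own at the rate $m^{-s/(2s+1)}$. If the mean and a finite set of eigenfunctions were known, only the scores would remain to be estimated, and the rate would be $m^{-1/2}$.

Wu, Müller, and Zhang (2013) estimated the mean and eigenfunctions from the pooled events of $n$ objects. For twice differentiable densities and objects with finitely many components, their Theorem 3 bounds the uniform error of a reconstructed density by
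$$O_P\big(\alpha_n+n^{-1/2}h_g^{-2}+n^{-1/2}h_\mu^{-1}\big).$$
Here $\alpha_n$ plays the role of $m^{-1/2}$, and $h_g,h_\mu$ are bandwidths. Their conditions keep $nh_g^8$ bounded, so the bound is at best $m^{-1/2}+n^{-1/4}$. It gives the parametric rate only for $n\gtrsim m^2$.

Much of the related theory concerns population quantities. Uniform rates for eigenfunctions are given by Li and Hsing (2010) and Holzmann and Wilk (2026), and minimax $L^2$ rates by Yan and Yao (2026). Picard et al. (2024) develop principal components for point processes. A reconstruction bound obtained by inserting eigenfunction errors inherits their $n^{-1/2}$ term and their dependence on eigenvalue spacings.

Individual functions have mainly been studied under integrated losses. Qiu, Dai, and Zhu (2020) obtain Kullback–Leibler and $L^1$ rates from presmoothed training densities. Horiguchi, Ma, and Szabó (2023) find minimax $L^2$ rates in a Gaussian model with known eigenbasis. Bak and Koo (2023) treat low-rank families of regression functions, and Fan, Ke, and Shi (2026) estimate the components of mixed densities. To our knowledge, the pointwise and uniform minimax rates with unknown eigenfunctions have not been determined.

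We find the exact uniform rate for finitely many components with bounded eigenfunctions. For $s=2$ it is parametric if and only if $n\gtrsim m^{1/4}\log m$. We then allow infinitely many components and find the exact pointwise rate, which has an additional term with exponent $2s/(4s+1)$. For sub-Gaussian scores we extend this rate to the supremum norm, up to logarithms. Finally, under the hypotheses of Wu, Müller, and Zhang, which allow an unbounded random number of components, we replace $n^{-1/4}$ by $n^{-1/2}+\{\log(nm)/(nm)\}^{2/5}$.

Our estimators are weighted sums of undersmoothed estimates of the other densities. Obtaining such weights from inner products between objects goes back to Kneip (1994) and Kneip and Utikal (2001). The last step is a principal component regression with noisy covariates, as in Agarwal et al. (2021). That the left singular vectors of a wide matrix are easier to estimate than the right ones is known from Cai and Zhang (2018). Our lower bound for the additional term combines the second moment method of Ingster (1987) with the device of revealing the other labels, used by Ndaoud (2022) for Gaussian mixtures.

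Section 2 sets out the model and Section 3 the estimators. The theorems are in Section 4 and open questions in Section 5. Proofs are collected in the Appendix.

## 2. A Functional Model for Event Times

### 2.1. Random densities and their events

Let $f_1,\dots,f_n$ be independent copies of a random density $f$ on $[0,1]$ with law $P$. Given these, object $i$ has $m\ge3$ independent event times with density $f_i$. Let $f_\mu=\mathrm Ef$, and let $\rho_1\ge\rho_2\ge\cdots$ be the positive eigenvalues of the covariance, with orthonormal eigenfunctions $\phi_k$. Then
$$f=f_\mu+\sum_k\xi_k\phi_k,$$
where the scores $\xi_k$ are uncorrelated, with mean zero and variances $\rho_k$.

Unequal counts $N_i$ that are independent of the densities reduce to this model. For object $i$, let $m$ be the smaller of $N_i$ and a median count. Keep the objects with at least $m$ events, and select $m$ events from each at random. At least $n/2$ objects remain. Under the Poisson assumptions (A4) and (A5) of Wu, Müller, and Zhang (2013), Chebyshev's and Markov's inequalities give $m^{-1/2}=O_P(\alpha_n)$.

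We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. With $p=\lceil s\rceil$, the Hölder norm is
$$\|g\|_s=\sum_{j<p}\|g^{(j)}\|_\infty+\sup_{x\ne y}\frac{|g^{(p-1)}(x)-g^{(p-1)}(y)|}{|x-y|^{s-p+1}}.$$
The symbol $\|g\|_2$ always denotes the $L^2$ norm. We assume throughout that $\|f\|_s\le L$.

### 2.2. The effective dimension

Define
$$K_m(P)=1+\sup_x\sum_k\min(1,m\rho_k)\,\phi_k(x)^2. \tag{2.1}$$
This is a version of the maximal degrees of freedom of Bach (2013). For uniformly bounded eigenfunctions, $K_m(P)\lesssim m^{1/a}$ if $\rho_k\lesssim k^{-a}$ with $a>1$, and $K_m(P)\lesssim\log m$ if the eigenvalues decay exponentially.

Suppose $K_m(P)\le K$, and put
$$g_x=f_\mu(x)+\sum_{\rho_k>1/m}\phi_k(x)\{\phi_k-\langle\phi_k,f_\mu\rangle\},\qquad t_x(f)=f(x)-\langle g_x,f\rangle .$$
Then $t_x(f)=\sum_{\rho_k\le1/m}\xi_k\phi_k(x)$. By Mercer's theorem, and by integrating the sum in (2.1),
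$$\|g_x\|_2^2\lesssim K,\qquad \mathrm E\,t_x(f)^2\le K/m,\qquad \sum_k\min(1,m\rho_k)\le K-1. \tag{2.2}$$
The average of $g_x$ over an object's events is the estimator of Wu, Müller, and Zhang with the true mean and eigenfunctions. By (2.2) its mean squared error is $O(K/m)$. This is the benchmark available when $P$ is known.

## 3. Borrowing Strength by Weighting the Objects

### 3.1. Preliminary estimates

For $D=p2^j$, consider the piecewise polynomials of degree less than $p$ on $2^j$ equal cells. Let $e(x)\in\mathbb R^D$ be their local orthonormal Legendre basis, and $\Pi_D$ the $L^2$ projection onto them. We use the standard bounds
$$|e(x)|^2\lesssim D,\qquad\|\Pi_Dg\|_\infty\lesssim\|g\|_\infty,\qquad\|g-\Pi_Dg\|_\infty\lesssim\|g\|_sD^{-s}. \tag{3.1}$$
Let $D(t)$ be the smallest such dimension that is at least $t$.

Split the events of each object into batches $A$, $B$ and $C$ of size $\lfloor m/3\rfloor$. If $n>\sqrt m$, use only $\lfloor\sqrt m\rfloor$ objects, including the object of interest when it belongs to the sample. More objects would not improve the rates. In the rest of this section, $n$ is the number of objects used.

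### 3.2. Estimating the weights

Take $D_1=D\{(nm^2)^{1/(4s+1)}\}$. Let $Y^A$ and $Y^B$ be the $n\times D_1$ matrices whose $i$th rows average $e(\cdot)$ over batches $A$ and $B$ of object $i$. Let $Q$ be the orthogonal projection onto the row space of $Y^A$, and put
$$W=Y^BQ,\qquad\tau=c_1\sqrt{n/m}.$$
The constant $c_1=c_1(s,L)$ is specified after Lemma A.1.

Let $H$ project onto the left singular vectors of $W$ whose singular values exceed $\tau$, and let $\hat r$ be its rank. Write $W^+$ for the Moore–Penrose inverse of $HW$, so that $WW^+=H$.

### 3.3. Estimating object-specific densities

For $\ell=1$ or $\ell=\log m$, take
$$D_2=D\big([nm/\{(\hat r+1)\ell\}]^{1/(2s+1)}\big).$$
Let $\tilde f_j$ be the projection estimator of $f_j$ of dimension $D_2$, computed from batch $C$. For an object in the sample, set
$$\hat f_i=\sum_jH_{ij}\tilde f_j. \tag{3.2}$$
For a further independent object, indexed by $0$, let $y_0\in\mathbb R^{D_1}$ average $e(\cdot)$ over its $m$ events, and set
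$$\hat f_0=\sum_jw_j\tilde f_j,\qquad w=(W^+)^\top y_0. \tag{3.3}$$
Formula (3.3) also applies to a sampled object after leaving it out. Both estimates are finally truncated to $[0,L]$, which cannot increase the error at any point. They depend on $P$ only through $s$ and $L$.

## 4. Theoretical Results

We use the following conditions.

**(C1)** $\|f\|_s\le L$ almost surely, for known $s>1$ and $L>1$.

**(C2)** $\sup_x\sum_k\phi_k(x)^2\le B$.

**(C3)** For every $g\in L^2$ with $\mathrm{var}\langle f,g\rangle>0$,
$$\mathrm E\exp\big\{\langle f-f_\mu,g\rangle^2/(\kappa^2\,\mathrm{var}\langle f,g\rangle)\big\}\le2 .$$

Constants in $\lesssim$ and $\asymp$ depend on $s$ and $L$, and on $B$ or $\kappa$ when these are assumed. They do not depend on $n$, $m$, $K$ or $P$. Below, $K_0$ is a large absolute constant, infima range over all estimators, and
$$R=\frac Km+K(nm^2)^{-\frac{2s}{4s+1}}+\Big(\frac K{nm}\Big)^{\frac{2s}{2s+1}},\qquad R^*=\min\big(R,\;m^{-\frac{2s}{2s+1}}\big).$$

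**Theorem 1.** *Under* (C1) *and $K_m(P)\le K$, the estimator* (3.2) *with $\ell=1$ satisfies*
$$\sup_x\mathrm E\{\hat f_i(x)-f_i(x)\}^2\lesssim R .$$
*For $K\ge K_0$, with the supremum over all such $P$,*
$$\inf_{\check f}\sup_P\sup_x\mathrm E\{\check f(x)-f_1(x)\}^2\asymp R^* .$$

Suppose $K=o(m^{1/(2s+1)})$. Then the benchmark $K/m$ is attainable over the class if and only if $n\gtrsim m^{1/(2s)}$, a threshold that does not involve $K$. The middle term cannot be omitted. For example, when $s=2$, $n\asymp m^{1/5}$ and $K\asymp m^{1/6}$, it alone determines the rate $R^*\asymp m^{-73/90}$.

We next turn to the supremum norm. Condition (C2) limits the number of components to $B$. Every law satisfying (C1) with finitely many components meets it for some $B$.

**Theorem 2.** *Under* (C1) *and* (C2)*, the estimator* (3.2) *with $\ell=\log m$ satisfies*
$$\mathrm E\|\hat f_i-f_i\|_\infty^2\lesssim\frac1m+\Big\{\frac{\log(nm)}{nm}\Big\}^{\frac{2s}{2s+1}} .$$
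*For $B\ge K_0$, the right side is the order of the minimax risk over all laws satisfying* (C1) *and* (C2).

The parametric rate is therefore attainable exactly when $n\gtrsim m^{1/(2s)}\log m$. The bound is uniform over tied and arbitrarily small eigenvalues. When $m/n\to\infty$ the error is $o_P(n^{-1/2})$, so an individual density is recovered faster than a nondegenerate population mean can be.

Condition (C3) allows infinitely many components. It holds, for example, when the standardized scores are independent and uniformly bounded.

**Theorem 3.** *Assume* (C1)*,* (C3) *and $K_m(P)\le K$. There is a $C_0=C_0(s,L,\kappa)$ such that, if $\min(n,\sqrt m)\ge C_0(K+\log m)$, the estimator* (3.3) *with $\ell=1$ satisfies*
$$\mathrm E\|\hat f_0-f_0\|_\infty^2\lesssim R\log m .$$
*For $K,\kappa\ge K_0$ and all $n,m$, the minimax risk over these laws is at least of order $R^*/\log m$.*

When $R^*<R$, the usual single-object estimator attains $R^*\log m$. Thus, under the stated sample size condition, Theorem 3 identifies the minimax risk up to logarithmic factors.

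Assumption (A6) of Wu, Müller, and Zhang lets the finite number of components vary between objects without bound. To cover it, fix $r$ and modify (3.2) as follows. Use all $n$ objects, and take
$$D_1=D(\sqrt n),\qquad D_2=D\big(\min[\sqrt m,\{nm/\log(nm)\}^{1/(2s+1)}]\big).$$
Take $H=n^{-1}\mathbf 1\mathbf 1^\top+H_1$, where $H_1$ projects onto the first $r$ left singular vectors of the column-centered $Y^A$. Set $H_1=0$ if that subspace is not unique.

**Theorem 4.** *Let $P$ be fixed and satisfy* (C1)*. Suppose $\rho_r>\rho_{r+1}$, where $\rho_{r+1}=0$ if there are only $r$ components. On the event that $f_i-f_\mu\in\mathrm{span}(\phi_1,\dots,\phi_r)$, as $n,m\to\infty$, the modified estimator satisfies*
$$\|\hat f_i-f_i\|_\infty=O_P\Big(m^{-1/2}+n^{-1/2}+\Big\{\frac{\log(nm)}{nm}\Big\}^{\frac s{2s+1}}\Big).$$

Under (A6), $r$ can be chosen at an eigenvalue gap so that this event has probability at least $1-\epsilon$. For $s=2$ the last two terms are $o(n^{-1/4})$. With the reduction in Section 2.1, Theorem 4 thus improves the earlier bound under its own hypotheses.

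## 5. Discussion and Concluding Remarks

The three terms of $R$ have different sources. The first is present even when $P$ is known. The third is the cost of estimating the shapes of $K$ components from $nm$ events.

The second is the cost of learning how to measure the scores. A component may have a peak too narrow to be seen in one object's events, while its score can be read from oscillations elsewhere in the domain. Oscillations of amplitude $a$ over $D$ cells are too poorly known for this purpose when $nm^2a^4$ is a small multiple of $D$. Smoothness permits $a\asymp D^{-s}$, which gives the exponent $2s/(4s+1)$.

We have not determined the exact logarithmic factor in Theorem 3, or whether the term $n^{-1/2}$ in Theorem 4 is necessary. The estimators use $s$ and $L$, and the counts must be independent of the densities. Consistency over these classes requires $m\to\infty$, as the lower bounds show.

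## Appendix: Auxiliary Results and Proofs

Because $s>1$, at $n=\lfloor\sqrt m\rfloor$ the bounds in Theorems 1 and 2 are already of order $K/m$ and $1/m$. For the upper bounds in Theorems 1–3 we may therefore assume $n\le\sqrt m$. Then $D_1,D_2\lesssim\sqrt m$. Put
$$\lambda=m^{-1}+(nm^2)^{-2s/(4s+1)},$$
so that
$$D_1^{-2s}\lesssim\lambda,\qquad (1+\sqrt{D_1/n})/m\lesssim\lambda .$$

Let $\Theta$ be the matrix with rows $\theta_i=\int ef_i\in\mathbb R^{D_1}$, and let $Q_\Theta$ project onto its row space. Write $Y^A=\Theta+Z^A$ and $Y^B=\Theta+Z^B$. Given the densities, the three batches are independent.

**Lemma A.1.** *Condition on the densities. Let $Z$ be $Z^A$ or $Z^B$, and let $Q'$ be a fixed orthogonal projection of rank at most $k$, where $n\le k\le n+D_1$. Then, for a constant $C_1$,*
$$\mathrm E\|ZQ'\|^2\lesssim k/m,\qquad \mathrm P\big(\|ZQ'\|>C_1\sqrt{k/m}\big)\le2e^{-k}.$$

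*Proof.* For unit vectors $v$ and $u$, $v^\top Zu$ is a sum of independent centered terms. Their total variance is $O(1/m)$, and each is bounded by $C\sqrt{D_1}/m$. By Bernstein's inequality,
$$\mathrm P\big\{|v^\top Zu|>C(\sqrt{t/m}+t\sqrt{D_1}/m)\big\}\le2e^{-t}.$$
The norm $\|ZQ'\|$ is at most twice the maximum over $1/4$-nets of the unit spheres of $\mathbb R^n$ and the range of $Q'$. These contain at most $9^{2k}$ pairs. Take $t=6k+t'$ and use $kD_1\lesssim m$. Setting $t'=0$ gives the probability bound, and integrating over $t'$ gives the moment bound. ∎

We take $c_1=2C_1$.

**Lemma A.2.** *Condition on the densities. For any $n$, fixed $w\in\mathbb R^n$ and fixed $D_2\lesssim\sqrt m$, the function $N_w=\sum_jw_j(\tilde f_j-\Pi_{D_2}f_j)$ satisfies*
$$\mathrm EN_w(x)^2\lesssim|w|^2D_2/m,\qquad \mathrm E\|N_w\|_\infty^2\lesssim|w|^2D_2(\log m)/m .$$

*Proof.* Each Legendre coefficient of $N_w$ is a sum of independent centered terms with total variance $O(|w|^2/m)$, each bounded by $C|w|\sqrt{D_2}/m$. Only $p$ basis functions are nonzero at any $x$, and each is $O(\sqrt{D_2})$. This gives the first bound. The second follows from Bernstein's inequality and a union bound over the coefficients, since $D_2\log m\lesssim m$. ∎

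The next lemma takes the place of eigenfunction perturbation bounds. Put
$$a_1=\|Z^AQ_\Theta\|,\qquad a_2=\|Z^BQ\|,\qquad a_3=\|Z^A\|.$$

**Lemma A.3.** *We have*
$$\|(I-H)\Theta\|^2\le(a_1+a_2+\tau)^2+2(a_2+\tau)a_3,$$
*and hence $\mathrm E\|(I-H)\Theta\|^2\lesssim n\lambda$. If $a_1,a_2\le\tau/2$, then also*
$$\|W^+\Theta\|^2\le4+3a_3/\tau .$$

*Proof.* For $v\in\mathbb R^n$, set $z=|\Theta^\top v|$ and $y=|W^\top v|+a_2|v|$. Since $Q\Theta^\top v=W^\top v-Q(Z^B)^\top v$, we have $|Q\Theta^\top v|\le y$. The vector $(Y^A)^\top v$ lies in the range of $Q$, so
$$z^2-a_1|v|z\le\langle\Theta^\top v,(Y^A)^\top v\rangle=\langle Q\Theta^\top v,(Y^A)^\top v\rangle\le y(z+a_3|v|).$$
Solving this quadratic inequality gives
$$z^2\le(a_1|v|+y)^2+2ya_3|v|. \tag{A.1}$$

For a unit vector $v$ with $Hv=0$, we have $y\le\tau+a_2$, which proves the first claim. The projections $Q_\Theta$ and $Q$ have rank at most $n$, and $Q$ is conditionally independent of $Z^B$. Lemma A.1 and the Cauchy–Schwarz inequality then bound the expectation by $C(n+\sqrt{nD_1})/m\lesssim n\lambda$.

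For the last claim, take $v=(W^+)^\top u$ with $|u|=1$. Then $|W^\top v|\le1$ and $|v|\le1/\tau$, so $y\le3/2$. Now apply (A.1). ∎

**Lemma A.4.** *If $K_m(P)\le K$, then $\mathrm E\hat r\lesssim K$.*

*Proof.* Write $\Theta=\Theta'+\Theta''$, where $\Theta'$ comes from $f_\mu$ and the components with $\rho_k>1/m$. By (2.2), $\Theta'$ has rank at most $K$ and $\mathrm E\|\Theta''\|_F^2\le nK/m$.

If $a_2\le\tau/2$, Weyl's inequality bounds $\hat r$ by the number of singular values of $\Theta$ above $\tau/2$. This number is at most $K+4\|\Theta''\|_F^2/\tau^2$, whose expectation is $O(K)$. The complementary event contributes at most $2ne^{-n}$. ∎

**Proof of the upper bound in Theorem 1.** Let $F(x)=(f_1(x),\dots,f_n(x))^\top$, and let $u_x$ be the coefficient vector of $\Pi_{D_1}g_x$. Then
$$F(x)=\Theta u_x+b_x,\qquad b_{x,j}=t_x(f_j)+\langle g_x,f_j-\Pi_{D_1}f_j\rangle . \tag{A.2}$$
By (2.2) and (3.1), $|u_x|^2\lesssim K$, and the last inner product is $O(\sqrt{K\lambda})$. Hence $\mathrm E|b_x|^2\lesssim nK\lambda$.

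Put $\delta_i=\sum_jH_{ij}f_j-f_i$. The construction is equivariant under permutations of the objects, so Lemma A.3 gives
$$\mathrm E\delta_i(x)^2=n^{-1}\mathrm E|(I-H)F(x)|^2\lesssim K\lambda . \tag{A.3}$$

Let $H_i$ denote the $i$th row of $H$. Before truncation,
$$\hat f_i-f_i=\delta_i+N_{H_i}+\sum_jH_{ij}(\Pi_{D_2}f_j-f_j).$$
Condition on the densities and batches $A$ and $B$. We have $\sum_i|H_i|^2=\hat r$ and $\|H\|\le1$. By Lemma A.2 and (3.1), the last two terms have mean square at $x$, averaged over $i$, at most
$$C\{\hat rD_2/(nm)+D_2^{-2s}\}\lesssim\{(\hat r+1)/(nm)\}^{2s/(2s+1)}.$$
Jensen's inequality and Lemma A.4 give the bound $R$. The projection estimator of dimension $D(m^{1/(2s+1)})$ based on object $i$ alone has risk $O(m^{-2s/(2s+1)})$. One of the two estimators therefore attains $R^*$. ∎

**Proof of the upper bound in Theorem 2.** Here $K_m(P)\le B+1$. We can write $\delta_i=\alpha f_\mu+v$, with $v$ in the span of the eigenfunctions. These integrate to zero, so $\alpha=\int\delta_i$. By (C2), $\|v\|_\infty\le\sqrt B\|v\|_2$. It follows that $\|\delta_i\|_\infty\lesssim\|\delta_i\|_2$, and (A.3) gives $\mathrm E\|\delta_i\|_\infty^2\lesssim\lambda$.

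Now use the decomposition
$$\hat f_i-f_i=\Pi_{D_2}\delta_i+N_{H_i}+(\Pi_{D_2}f_i-f_i). \tag{A.4}$$
By (3.1), Lemmas A.2 and A.4, exchangeability and Jensen's inequality,
$$\mathrm E\|\hat f_i-f_i\|_\infty^2\lesssim\lambda+\{\log m/(nm)\}^{2s/(2s+1)}.$$
Finally, $(nm^2)^{-2s/(4s+1)}$ is a weighted geometric mean of $m^{-1}$ and $(nm)^{-2s/(2s+1)}$, so it is at most their sum. ∎

**Proof of the upper bound in Theorem 3.** Let $\mathcal X=\{0,1/m,\dots,1\}$. Let $\Omega$ be the event, determined by $f_1,\dots,f_n$ and batches $A$ and $B$, on which the following hold.

(i) $a_1,a_2\le\tau/2$ and $a_3\le C_1\sqrt{(n+D_1)/m}$.

(ii) $\sum_jt_x(f_j)^2\le CnK/m$ for every $x\in\mathcal X$.

(iii) $u^\top Mu\le2|\Theta u|^2/n+|u|^2/m$ for every $u$, where $M=\mathrm E\theta_1\theta_1^\top$.

We first show that $\mathrm P(\Omega^c)\lesssim1/m$ when $C_0$ is large. For (i), use Lemma A.1. Condition (C3) extends to point evaluations by continuity, so (ii) follows from (2.2), Bernstein's inequality and a union bound.

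For (iii) we use Theorem 9 of Koltchinskii and Lounici (2017). It implies the following for $n$ independent copies of a centered vector that is sub-Gaussian relative to its covariance $\Sigma\preceq I$: if $t\ge1$ and $\mathrm{tr}\,\Sigma+t\le n$, then
$$\|\hat\Sigma-\Sigma\|\lesssim\sqrt{(\mathrm{tr}\,\Sigma+t)/n}$$
with probability at least $1-e^{-t}$. Apply this to the vectors $(M+I/m)^{-1/2}\theta_j$, multiplied by independent random signs. The $(k+1)$th eigenvalue of $M$ is at most $\rho_k$, so $\mathrm{tr}\,\Sigma\le K$ by (2.2). With $t=\log m$, the deviation is at most $1/2$. This says $M-\Theta^\top\Theta/n\preceq(M+I/m)/2$, which is (iii).

Condition on an outcome in $\Omega$. For $x\in\mathcal X$, put $\hat u_x=W^+F(x)$. By (ii), $|b_x|^2\lesssim nK\lambda$. Lemma A.3 and $\|W^+\|\le1/\tau$ then give $|\hat u_x|^2\lesssim mK\lambda$. Since $Q\hat u_x=\hat u_x$ and $W\hat u_x=HF(x)$,
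$$\Theta(\hat u_x-u_x)=-(I-H)\Theta u_x+Hb_x-Z^BQ\hat u_x .$$
Each term has squared norm $O(nK\lambda)$. By (iii),
$$(\hat u_x-u_x)^\top M(\hat u_x-u_x)\lesssim K\lambda .$$

Let $\delta_0=\sum_jw_jf_j-f_0$, and define $b_{x,0}$ as in (A.2). Then
$$\delta_0(x)=(\hat u_x-u_x)^\top\theta_0+\hat u_x^\top(y_0-\theta_0)-b_{x,0}.$$
Apply (C3) to the first and third terms. Apply Bernstein's inequality to the second, using $D_1\log m\lesssim m$. With probability $1-O(1/m)$, this gives
$$\max_{x\in\mathcal X}|\delta_0(x)|^2\lesssim K\lambda\log m .$$

Next we bound the weights. Let $v$ be a unit right singular vector of $W$ with singular value $\varsigma>\tau$. Then $|\Theta v|\le\varsigma+\tau/2$, and (iii) gives
$$\mathrm E(v^\top y_0)^2\le v^\top Mv+L/m\lesssim\varsigma^2/n.$$
Dividing by $\varsigma^2$ and summing over these vectors, we obtain $\mathrm E|w|^2\lesssim\hat r/n$.

The function $\delta_0$ has Lipschitz constant at most $L(1+\sqrt n|w|)$. Passing from $\mathcal X$ to $[0,1]$ therefore adds $O\{(1+\hat r)/m^2\}$ in mean square. Use (A.4) with $w$ in place of $H_i$, together with Lemmas A.2 and A.4. The result is a bound of order $R\log m$. Because of truncation, the exceptional events contribute only $O(1/m)$. ∎

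For the lower bounds, fix an infinitely differentiable $\psi$ supported in $(0,1)$, with $\int\psi=0$ and $\|\psi\|_\infty=\psi(u_0)=1$. Put $\gamma=\frac12\int\psi^2$, and take $K_0\ge2+1/\gamma$. For $0<h\le1$ and an integer $D$, define
$$\psi_h(x)=\psi(2x/h),\qquad\psi_{y,D}(x)=\psi\{2D(x-\tfrac12)-y+1\},\quad y=1,\dots,D.$$
These functions have disjoint supports and squared $L^2$ norms $\gamma h$ and $\gamma/D$. Let $x_0=u_0h/2$, and let $\eta=\eta(s,L)>0$ be sufficiently small.

**Lemma A.5.** *Suppose $0\le a\le\eta D^{-s}$, $0<b\le\eta h^s$, $mb^2h\le\eta^2$ and $nm^2a^4/D\le\eta^4$. For $\sigma\in\{\pm1\}^D$, let $P_\sigma$ be the law of $f=1+\zeta g_\sigma$, where $\zeta$ is a random sign and*
$$g_\sigma=b\psi_h+a\sum_y\sigma_y\psi_{y,D}.$$
*These laws satisfy* (C1)*, and* (C3) *with $\kappa=2$. Every estimator satisfies*
$$\max_\sigma\mathrm E\{\check f(x_0)-f_1(x_0)\}^2\gtrsim b^2 .$$

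*Proof.* Conditions (C1) and (C3) follow from the amplitude bounds and the two-point law of $\zeta$.

Give $\sigma$ the uniform prior. Let $\mathcal D$ consist of the events and the signs $\zeta_j$ of objects $2,\dots,n$. Given $\mathcal D$, the $\sigma_y$ are independent, with means $\nu_y$, say. Let $q$ be the joint density of the events of object 1 given $\mathcal D$ and $\zeta_1$. For independent posterior draws $\sigma,\sigma'$ and $t=\gamma ma^2/D$,
$$\int q^2=\mathrm E\{(1+\langle g_\sigma,g_{\sigma'}\rangle)^m\mid\mathcal D\}\le e^{\gamma mb^2h}\prod_y(\cosh t+\nu_y^2\sinh t).$$

The cell into which an event falls is independent of $\sigma$, because $\int\psi=0$. Condition on the cell memberships and the signs in $\mathcal D$, and let $n_y$ count the events in cell $y$. The $\nu_y$ are then independent. If $p_\pm$ are the densities of the data in cell $y$ under $\sigma_y=\pm1$, then
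$$\mathrm E\nu_y^2=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\lesssim n_ya^2,$$
by subadditivity of the squared Hellinger distance. Since $\cosh t+z\sinh t\le e^{t^2/2+tz}$ for $z\ge0$, and $\sum_yn_y\le nm$,
$$\mathrm E\int q^2\le\exp\big(\gamma mb^2h+Cnm^2a^4/D\big)\le17/16 .$$

For either value of $\zeta_1$, the joint law of $\mathcal D$ and the events of object 1 is thus within total variation $1/8$ of the law in which these events are uniform and independent of $\mathcal D$. The laws for $\zeta_1=\pm1$ are consequently within $1/4$ of each other. As $f_1(x_0)=1+\zeta_1b$, the two-point testing bound completes the proof. ∎

**Proof of the lower bound in Theorem 1.** Put $S=m^{-2s/(2s+1)}$. For the laws in Lemma A.5,
$$K_m(P_\sigma)=1+\min(m,\|g_\sigma\|_2^{-2})\,\|g_\sigma\|_\infty^2 .$$
Take $h=m^{-1/(2s+1)}$ and $D=\lceil(nm^2)^{1/(4s+1)}\rceil$. We make two choices of amplitudes.

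For $a=0$ and $b^2=\eta^2\min(S,K/m)$, we have $K_m(P_\sigma)\le1+\eta^2K\le K$.

For $a=\eta D^{-s}$ and $b^2=\eta^2\min(S,Ka^2)$, we have $K_m(P_\sigma)\le1+\max(1,\eta^2K)/\gamma\le K$.

Both choices satisfy the conditions of Lemma A.5. They give the first two terms of $R$, each truncated at $S$.

If $K>m^{1/(2s+1)}$, then $K/m>S$ and we are done. Otherwise, let $d$ be the largest power of two not exceeding $\min\{\gamma(K-1),n\}$. Now put $h=\{d/(nm)\}^{1/(2s+1)}$, so that $h\le m^{-1/(2s+1)}\le1/d$. For a $d\times d$ Hadamard matrix $(\omega_{ky})$ and $\sigma\in[-1,1]^d$, define
$$g_k=\sigma_k\psi_h+\sum_{y=1}^d\omega_{ky}\psi_{y,d},\qquad f=1+\beta\sum_{k=1}^d\zeta_kg_k. \tag{A.5}$$
Every $g=\sum_kc_kg_k$ satisfies $\|g\|_2^2\ge\gamma|c|^2$ and $\|g\|_\infty^2\le d|c|^2$. Whatever the law of $\zeta$, it follows that $K_m(P)\le1+d/\gamma\le K$.

Let $\zeta$ be uniform on the coordinate vectors, and take $\beta=\eta h^s$. Then (C1) holds. The remaining argument uses only the following facts: $f\ge1/2$, $|\zeta|$ is constant, $\mathrm E\zeta\zeta^\top=|\zeta|^2I/d$, and $b:=\beta|\zeta|\le\eta h^s$.

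Give the $\sigma_k$ independent priors with density $\cos^2(\pi u/2)$, whose Fisher information is $\pi^2$. Reveal the vectors $\zeta^{(1)},\dots,\zeta^{(n)}$ of all objects, and put $v=\zeta^{(1)}/|\zeta|$. Then $f_1(x_0)=1+b\langle v,\sigma\rangle$. The Fisher information in direction $v$ is at most
$$\mathcal I=2\gamma mh\beta^2\sum_j\langle v,\zeta^{(j)}\rangle^2,$$
and
$$\mathrm E\mathcal I=2\gamma mhb^2\{1+(n-1)/d\}\le4\gamma\eta^2 .$$
By the van Trees inequality (Gill and Levit (1995)), the conditional Bayes risk for $\langle v,\sigma\rangle$ is at least $(\pi^2+\mathcal I)^{-1}$. Jensen's inequality gives a risk at $x_0$ of order at least $b^2$. Here
$$b^2\asymp\{\min(K,n)/(nm)\}^{2s/(2s+1)},$$
which is the third term of $R$ truncated at $S$. The largest of the three lower bounds is of order $R^*$. ∎

**Proof of the lower bound in Theorem 2.** Apply Lemma A.5 with $a=0$, $h=1$ and $b=\eta/\sqrt m$. The single eigenfunction satisfies $\phi_1^2\le1/\gamma\le B$, and we obtain the term $1/m$.

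For the other term we may assume $nm$ is large. Take $h=\{\log(nm)/(nm)\}^{1/(2s+1)}$, and consider laws concentrated at the uniform density or at one of the densities
$$1+\eta h^s\psi(x/h-j),\qquad0\le j<J=\lfloor1/h\rfloor.$$
These laws satisfy (C1) and (C2), and the densities are $\eta h^s$ apart in the supremum norm. For all $nm$ events, each Kullback–Leibler divergence from the uniform law is at most
$$C\eta^2nmh^{2s+1}\le(\log J)/10.$$
Fano's bound in the form of Theorem 2.5 of Tsybakov (2009) gives a squared risk of order at least $h^{2s}$. ∎

**Proof of the lower bound in Theorem 3.** Adding one object changes $R^*$ only by a constant factor, so we may estimate $f_1$. The laws in Lemma A.5 satisfy (C3) and give the first two terms, truncated at $S$. These suffice if $m$ is bounded, if $n>\sqrt m$, or if $K>m^{1/(2s+1)}$.

In the remaining case, use (A.5) with independent random signs $\zeta_k$ and
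$$b=\beta\sqrt d=\eta h^s/\sqrt{\log m}.$$
Then $|f-1|\le b\sqrt d\le\eta$. The van Trees argument applies unchanged and gives a risk of order at least $b^2$.

To enforce (C1), condition $\zeta$ on the event that $|\langle\sigma,\zeta\rangle|$ and all $|\sum_k\omega_{ky}\zeta_k|$ are at most $4\sqrt{d\log m}$. On this event every bump has amplitude at most $4\eta h^s$, so (C1) holds. By Hoeffding's inequality, the event fails with probability at most $m^{-6}$.

The conditioned vector is symmetric and has covariance at least $I/2$. Its probabilities are at most twice the original ones. Hence (C3) holds with an absolute constant, which we take to be at most $K_0$.

Conditioning changes the joint law of all densities and events by at most $nm^{-6}$ in total variation. Estimators may be taken to lie in $[0,L]$, so their risks change by $O(m^{-5})=o(b^2)$. This proves the bound $R^*/\log m$. ∎

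**Proof of Theorem 4.** Put $\epsilon_{nm}=m^{-1/2}+n^{-1/2}$. We identify a column of $n$ functions with the operator that takes inner products with them, and a row of coefficients with the corresponding piecewise polynomial. Let $J_n=I-n^{-1}\mathbf 1\mathbf 1^\top$ and
$$t_j=f_j-f_\mu-\sum_{k\le r}\xi_{jk}\phi_k.$$
Then $J_nF=\Xi\Phi+T$. Here $\Xi$ is the centered $n\times r$ score matrix, $\Phi$ has rows $\phi_1,\dots,\phi_r$, and $T$ has rows $t_j-\bar t$. Let $H_0$ project onto the columns of $\Xi$.

Since $\phi_k=\rho_k^{-1}\mathrm E(\xi_kf)$, the $t_j$ are bounded in the Sobolev space $W^{1,2}$. This is a Hilbert space that embeds in $L^\infty$. The variables $t_j$ and $\xi_{jk}t_j$, for $k\le r$, have mean zero. Hence $\bar t$ and the rows of $n^{-1}\Xi^\top T$ are $O_P(n^{-1/2})$ in the supremum norm. The scores are bounded and $n^{-1}\Xi^\top\Xi\to\mathrm{diag}(\rho_1,\dots,\rho_r)$ in probability. The rows of $H_0T$ are therefore also $O_P(n^{-1/2})$ in the supremum norm, uniformly over the rows.

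Put $F^\circ=\Xi\Phi+(I-H_0)T$. The rows of $T$ are orthogonal to those of $\Phi$, so
$$F^\circ F^{\circ*}=\Xi\Xi^\top+(I-H_0)TT^*(I-H_0).$$
By the law of large numbers, the eigenvalues of $F^\circ F^{\circ*}/n$ are at least $\rho_r-o_P(1)$ on the range of $H_0$. They are at most $\rho_{r+1}+o_P(1)$ on its complement.

The rows $z_j$ of $Z^A$ are conditionally independent and centered, with covariance at most $CI/m$ and $\mathrm E|z_j|^4\lesssim D_1^2/m^2$. Bounding the fluctuation of $\sum_jz_jz_j^\top$ in the Frobenius norm gives
$$\mathrm E\|Z^A\|^2\lesssim(n+\sqrt nD_1)/m\lesssim n/m.$$
Together with $D_1^{-s}\le n^{-1/2}$, this yields $\|J_nY^A-F^\circ\|/\sqrt n=O_P(\epsilon_{nm})$.

By the theorem of Wedin (1972), a leading singular projection changes in operator norm by at most a constant times the perturbation divided by the singular value gap. Both projections have rank at most $r$, so $\|H_1-H_0\|_F=O_P(\epsilon_{nm})$. By exchangeability, the $i$th row of $H_1-H_0$ has norm $O_P(\epsilon_{nm}/\sqrt n)$.

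On the event in the theorem, $t_i=0$. Therefore
$$\delta_i=\{(H_1-H_0)J_nF\}_i+(H_0T)_i+\bar t,$$
and $\|\delta_i\|_\infty=O_P(\epsilon_{nm})$. Finally, $\mathrm E|H_i|^2\le(r+1)/n$. The conclusion follows from (A.4), Lemma A.2 and the choice of $D_2$. ∎
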